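\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}

\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\setlist[enumerate]{label=\textbf{\roman*.}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Ipq}{\mathbf{I}_{p,q}}
\newcommand{\Opq}{\mathbb{O}(p,q)}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\ase}{\mathrm{ase}}
\newcommand{\wls}{\mathrm{wls}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\cov}{cov}
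\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Spectral embedding of weighted graphs\\ at the information bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quality of a spectral embedding depends on how the edge weights are represented. We determine how good an embedding can be, over all transformations and all other uses of the data, and construct one that reaches this limit. The nodes lie on an unknown $d$-dimensional manifold, the weight distributions are unknown, and no low rank assumption is made. Suppose the average degree is $n^{\gamma+o(1)}$ and the distributions vary with position with smoothness $s>\max(1,\gamma d/2)$. Then a polynomial-time refinement of spectral embedding attains the Cram\'er--Rao bound of an oracle who knows the model and the position of every other node. The threshold $\gamma d/2$ is sharp. Below it, the optimal error jumps to that of weighted least squares if the mean is known to have low rank, and to that of ordinary spectral embedding otherwise. The same procedure attains these two bounds as well.
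\end{abstract}

\section{Introduction}

The weights of a network, whether counts, p-values or intensities, rarely come on a canonical scale. Taking logarithms, taking square roots and thresholding all lead to different spectral embeddings. \citet{gallagher} made the comparison precise. They proved a central limit theorem for the embedding under a low rank model and, for block models, ranked transformations by the Chernoff information between the limiting Gaussian distributions, following \citet{tangpriebe}. They found that the choice can matter a great deal, and noted that their theory does not cover a choice made from the data.

A ranking of candidates leaves three questions open. How accurate could an embedding possibly be? Does some transformation get there? Can this accuracy be reached when the weight distributions are unknown? This article answers these questions for graphs with continuous latent positions. The closest earlier results fall into three groups.
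\begin{itemize}
\item Known likelihood or variance. For binary random dot product graphs, \citet{xiexu} show that one Newton step from the spectral embedding attains the inverse Fisher information. \citet{xiewu} treat general low rank matrices by weighted estimating equations, with the best weighting available when the variance function is known. Minimax rates are given by \citet{yanlevin}.
\item Additive noise. For a low rank matrix plus identically distributed noise, the right entry-wise transformation is the score of the noise density \citep{perry}, and it can be learned \citep{montanari}. In a weighted graph the shape of the distribution changes from one pair of nodes to the next.
\item Block models. \citet{xujogloh} attain the optimal misclustering exponent with two unknown smooth densities. With finitely many edge labels, \citet{dhara} and \citet{gaudioliu} reach the exact recovery threshold by embedding several encodings of the graph, and the former show that one encoding is usually too few.
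\end{itemize}

With continuous positions, low rank is typically destroyed by transforming the weights, so we do not assume it. The embedding then concentrates near a manifold \citep{rubin,athreya}. Its fluctuations are described by \citet{tangcape}, and \citet{sansford} adapt it to local low-dimensional structure. To our knowledge, no embedding was known to be efficient when the kernel, the manifold and the weight distributions are all unknown.

Our procedure estimates none of these objects. It uses half of the edges at each node, under many transformations, to build a large linear space, and regresses the other half on that space. Its ingredients have precedents. Sample splitting is classical in adaptive estimation \citep{bickel,schick}, a growing list of moment conditions can exhaust the available information \citep{chamberlain}, and regressing one noisy view on another is the principle of self-supervised denoising \citep{batson}. Our lower bounds use the integration by parts behind the van Trees inequality \citep{gilllevit}, and the failure of an information bound at low smoothness is in the spirit of \citet{ritovbickel}. One observation links the upper and lower bounds: the vector of node scores is asymptotically orthogonal to \emph{every} data-dependent subspace of dimension $o(n)$.

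Section~\ref{sec:summary} summarizes the results and Section~\ref{sec:app} evaluates them for p-values and counts. Section~\ref{sec:model} defines the model and the procedure and states the main theorems. Section~\ref{sec:rep} draws the consequences for the choice of representation, and Section~\ref{sec:conc} lists what remains open. The Appendix contains the proofs.

\section{Executive summary}\label{sec:summary}

Each of $n$ nodes has a latent position $Z_i$ in a $d$-dimensional space, and the distribution of the weight $\m A_{ij}$ depends on $(Z_i,Z_j)$. An analyst picks a transformation $f$ and computes the spectral embedding $\m X_{\m A}$ of $f(\m A)$. We construct a \emph{refined embedding} $\tilde{\m X}$ of the same target (Definition~\ref{def:refined}). Three covariance matrices appear,
\[
\m\Sigma_\eff\preceq\m\Sigma_\wls\preceq\m\Sigma_\ase .
\]
They are the Cram\'er--Rao bound for one node when everything else is known, the covariance of optimally weighted least squares (defined for a low rank mean), and the covariance of $\m X_{\m A}$. Table~\ref{tab} shows which is the limit on accuracy.

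\begin{table}[ht]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Mean of $f(\m A)$ & $s>\max(1,\gamma d/2)$ & $1\le s<\gamma d/2$\\
\midrule
Low rank & $\m\Sigma_\eff$ & $\m\Sigma_\wls$\\
Unrestricted & $\m\Sigma_\eff$ & $\m\Sigma_\ase$\\
\bottomrule
\end{tabular}
\caption{The optimal covariance at smoothness $s$ and degree $n^{\gamma+o(1)}$. The first column is optimal at each fixed model (Theorems~\ref{thm:clt} and~\ref{thm:bound}). The second is locally minimax, in the setting of Theorem~\ref{thm:rough}.}
\label{tab}
\end{table}

\begin{itemize}
\item The refined embedding attains every entry of the table without knowing $s$, $d$, the sparsity or the model. It is asymptotically never worse than $\m X_{\m A}$.
\item Above the threshold, no data-dependent transformation, combination of embeddings or other estimator does better. After refinement, $f$ only selects the coordinates in which the nodes are displayed.
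\item A transformation alone rarely suffices. In a dense dot product model, $\m X_{\m A}$ is efficient only if the transformed weights are Gaussian with constant variance (Lemma~\ref{lem:gauss}).
\end{itemize}

\section{Applications}\label{sec:app}

The following are evaluations of the formulas in Section~\ref{sec:asym}, with $Z$ denoting a random latent position.

\subsection{Pairwise p-values}

Suppose a vanishing fraction of pairs is tested, and a tested pair returns a $\mathrm{Beta}(\alpha,1)$ p-value with $1/\alpha=Z_iZ_j$, where $Z_i\ge1$ measures how anomalous node $i$ is. This is a continuous analogue of the example in \citet{gallagher}. Untested pairs have p-value one. The negative logarithm is the natural transformation here: it is sufficient for $\alpha$ and has a rank one mean. Nevertheless, at position $z$,
\[
\Sigma_\ase(z)=2z^2\,\frac{\E Z^4}{(\E Z^2)^2},\qquad \Sigma_\wls(z)=2z^2,\qquad \Sigma_\eff(z)=z^2 .
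\]
Refinement at least halves the variance of the log embedding, without being told that the p-values are beta distributed.

\subsection{Traffic counts}

For a dense graph of Poisson counts with mean $Z_iZ_j$ and no transformation,
\[
\Sigma_\ase(z)=z\,\frac{\E Z^3}{(\E Z^2)^2},\qquad \Sigma_\eff(z)=\frac{z}{\E Z},
\]
and the ratio can be arbitrarily large when node sizes are widely spread. A more realistic model of air traffic gives each airport a size and a location on the sphere, so that $d=3$, and lets the counts have an unknown overdispersed distribution. Their square roots need not have a low rank mean. Under Assumption~\ref{ass}, two bounded derivatives in the position are enough for the refined square root embedding to be efficient. Its first-order error is then tangent to the embedded manifold.

\section{Weighted latent position graph}\label{sec:model}

\begin{defn}[Weighted latent position graph]
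Let $\M$ be a smooth submanifold of a Euclidean space, of dimension $d\ge1$, for example an open subset of $\R^d$. Let $F$ be a distribution with compact support $\Z\subset\M$, whose density $\pi$ is positive and $C^1$ on an open set $\Z^\circ$ with $F(\Z^\circ)=1$. Let $H(z,z')=H(z',z)$, for $z,z'\in\M$, be distributions on $\R$. The symmetric matrix $\m A$ has zero diagonal and, given $Z_1,\dots,Z_n\stackrel{\mathrm{iid}}\sim F$, independent entries
\[
\m A_{ij}\sim(1-\rho)\delta_0+\rho H(Z_i,Z_j),\qquad i<j .
\]
Either $\rho=1$ (the \emph{dense} regime), or $\rho\to0$ with $n\rho\ge\log^3n$ (the \emph{sparse} regime). We assume that $\gamma=\lim\log(n\rho)/\log n$ exists.
\end{defn}

The distributions $H$ may have atoms, including at zero. A \emph{representation} is a measurable function $f=f_0$ with $f(0)=0$. We also fix a \emph{dictionary} $f_1,f_2,\dots$, with $|f_a|\le1$ and $f_a(0)=0$, whose span is dense in $L^2$ of every finite measure on $\R\setminus\{0\}$. The thresholds $\mathbb I(x\le t,\,x\ne0)$ at rational $t$ form one. For $a\ge0$ write
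\[
\m A^a=f_a(\m A),\qquad \kappa_a(z,z')=\int f_a\ud H(z,z'),\qquad \m P^a=\{\kappa_a(Z_i,Z_j)\}_{i,j\le n},\qquad \m P=\m P^0 .
\]

\begin{defn}[Spectral embedding and its target]
Let $\m\Lambda_{\m A}$ and $\m U_{\m A}$ contain the $D$ eigenvalues of $\m A^0$ of largest magnitude, positive ones first, and their eigenvectors. The \emph{spectral embedding} is $\m X_{\m A}=\m U_{\m A}|\m\Lambda_{\m A}|^{1/2}$.

Let $\lambda_t,u_t$ be the eigenvalues and eigenfunctions of $\kappa_0$ on $L^2(F)$, by decreasing magnitude. Suppose $p$ of the first $D$ are positive and $q$ negative. Let $\phi:\M\to\R^D$ have coordinates $|\lambda_t|^{1/2}u_t$, $t\le D$, positive ones first, and let $\m\Phi$ have rows $\phi(Z_i)$. A \emph{target} is a matrix $\m X\in\R^{n\times D}$ such that $\m X\Ipq\m X^\top$ is the best rank $D$ approximation of $\m P$ and $\|\m X-\m\Phi\|_F=\op(n^{1/2})$.
\end{defn}

Here $\Ipq$ is diagonal with $p$ entries $1$ and $q$ entries $-1$, and $u_t$ is extended to $\M$ by the eigenvalue equation. One may replace $\phi$ by its image under a fixed element of $\Opq=\{\m Q:\m Q\Ipq\m Q^\top=\Ipq\}$. A target exists with probability tending to one (Proposition~\ref{prop:ase}). We say the mean has \emph{low rank} if $\lambda_{D+1}=0$. Then $f(\m A)$ is a weighted generalized random dot product graph in the sense of \citet{gallagher}, and we can take $\m X=\m\Phi$.

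\subsection{The refined embedding}

Split the nodes into sets $V_1,V_2$ of sizes $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$. The subscript $rc$ denotes the block with rows $V_r$ and columns $V_c$, and $\bar c=3-c$.

\begin{defn}[Refined embedding]\label{def:refined}
Given integers $k$ and $m$, do the following for each $r,c\in\{1,2\}$.
\begin{enumerate}
\item (Cluster) Concatenate the best rank $k$ approximations of $2^{-a}\m A^a_{cc}$, $0\le a\le k$. Cluster the rows by $k$-means, solved to within a constant factor. Let the columns of $\m\Gamma_c$ be the cluster indicators, scaled to unit length.
\item (Describe) Form $\m Y_{rc}=[\,\m A^0_{rc}\m\Gamma_c\mid 2^{-1}\m A^1_{rc}\m\Gamma_c\mid\dots\mid2^{-k}\m A^k_{rc}\m\Gamma_c\,]$. Choose $m$ of its rows by farthest-first traversal, and assign each node of $V_r$ to the cell of the nearest.
\item (Expand) Let $S_{rc}\subset\R^{V_r}$ be spanned by the vectors which, on each cell, are polynomials of degree at most $k$ in the rows of $\m Y_{rc}$, together with the columns of $\m A^0_{rc}\m U_c$. Here $\m U_c$ holds the $D$ leading eigenvectors of $\m A^0_{cc}$.
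\item (Regress) With $\m\Pi_{rc}$ the orthogonal projection onto $S_{rc}$, set $\tilde{\m A}_{r\bar c}=\m\Pi_{rc}\m A^0_{r\bar c}$.
\end{enumerate}
The \emph{refined embedding} is $\tilde{\m X}=\tilde{\m A}\m U_{\m A}|\m\Lambda_{\m A}|^{-1/2}\sgn(\m\Lambda_{\m A})$.
\end{defn}

Omitting the projections would return $\m X_{\m A}$. All steps take polynomial time \citep{kanungo,gonzalez}. Throughout we require
\begin{equation}\label{eq:tuning}
k\to\infty,\qquad n/m=(n\rho)^{o(1)},\qquad m\binom{k^2+2k}{k}=o(n),
\end{equation}
so that $\dim S_{rc}=o(n)$. One choice serves for all models: $m=\lfloor n/\log\log n\rfloor$, with $k$ the largest integer for which the binomial coefficient is at most $(\log\log n)^{1/2}$.

\subsection{Asymptotics}\label{sec:asym}

For vector-valued functions $\psi,\psi'$ of $(x;z,z')$, let $Z'\sim F$ and $A\mid Z'\sim H(z,Z')$, evaluate both functions at $(A;z,Z')$, and set
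\[
\cov_z(\psi,\psi')=\begin{cases}\E\{\cov(\psi,\psi'\mid Z')\}&\text{in the dense regime,}\\ \E(\psi\psi'^\top)&\text{in the sparse regime.}\end{cases}
\]
In the sparse regime, all such functions are by convention set to zero at $x=0$. Write $\cov_z(\psi)=\cov_z(\psi,\psi)$ and $\|\psi\|^2=\int\tr\cov_z(\psi)\ud F(z)$. Let $\m e(\psi)$ be the matrix with rows
\[
\m e(\psi)_i=\frac1{n\rho}\sum_{j\ne i}\big[\psi(\m A_{ij};Z_i,Z_j)-\E\{\psi(\m A_{ij};Z_i,Z_j)\mid Z_i,Z_j\}\big].
\]

\begin{assume}\label{ass}
The following hold, with bounds uniform over $z,z'\in\M$.
\begin{enumerate}
\item (Eigengap) $|\lambda_D|>|\lambda_{D+1}|$.
\item (Exponential tails) $\int\exp(|f|/\beta)\ud H(z,z')\le2$ for some $\beta>0$.
\item (Regularity) $H(z,z')$ has a positive density $h(x\mid z,z')$ with respect to a fixed $\sigma$-finite measure $\nu$, and $h$ is $C^1$ in $z$. The score $\ell=\nabla_z\log h$ has bounded third moment under $H(z,z')$, and $\m J(z)=\cov_z(\ell)$ is positive definite for $z\in\Z$.
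\item (Identifiability) If $z,\tilde z\in\Z$ are distinct, then $H(z,z')\ne H(\tilde z,z')$ for some $z'\in\Z$.
\end{enumerate}
\end{assume}

We may shrink $\M$ to any neighborhood of $\Z$. The tail condition concerns only the transformed weights. Write $\D\phi$ for the derivative of $\phi$, and put $\m\Delta=\E\{\phi(Z)\phi(Z)^\top\}$ and $w=\Ipq\m\Delta^{-1}\phi$. Let $v(z,z')$ be the variance (dense regime) or second moment (sparse regime) of $f$ under $H(z,z')$. Define
\begin{align*}
\psi_\ase&=f(x)w(z'),&\m\Sigma_\ase(z)&=\E\{v(z,Z)w(Z)w(Z)^\top\},\\
\psi_\wls&=\m\Sigma_\wls(z)\Ipq\phi(z')\frac{f(x)}{v(z,z')},&\m\Sigma_\wls(z)&=\Ipq\Big[\E\frac{\phi(Z)\phi(Z)^\top}{v(z,Z)}\Big]^{-1}\Ipq,\\
\psi_\eff&=\D\phi(z)\m J(z)^{-1}\ell(x;z,z'),&\m\Sigma_\eff(z)&=\D\phi(z)\m J(z)^{-1}\D\phi(z)^\top .
\end{align*}
In each line $\m\Sigma(z)=\cov_z(\psi)$. The first is the covariance found by \citet{gallagher}. The second is used only when the mean has low rank and $v>0$ on $\Z\times\Z$. We write $\bar{\m\Sigma}=\int\m\Sigma\ud F$, and measure error by the $D\times D$ matrix
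\[
\Loss(\hat{\m X})=(\hat{\m X}-\rho^{1/2}\m X)^\top(\hat{\m X}-\rho^{1/2}\m X).
\]

The H\"older norm $C^s$ controls derivatives up to order $\lceil s\rceil-1$, and the H\"older constant of exponent $s-\lceil s\rceil+1$ of the last. We call $H$ \emph{$s$-smooth} if, for each $a\ge0$, the functions $\kappa_a(\cdot,z')$, $z'\in\Z$, are bounded in $C^s$ on a neighborhood of $\Z$. With the threshold dictionary, this concerns the distribution function of the weights and the mean of $f$.

\begin{thm}[Efficient central limit theorem]\label{thm:clt}
Let Assumption~\ref{ass} hold and let $H$ be $s$-smooth with $s>\max(1,\gamma d/2)$. There are matrices $\m Q_n\in\Opq$ such that
\[
\big\|\tilde{\m X}\m Q_n-\rho^{1/2}\{\m X+\m e(\psi_\eff)\}\big\|_F=\op(1).
\]
Consequently $\Loss(\tilde{\m X}\m Q_n)\to\bar{\m\Sigma}_\eff$ in probability and, for a uniformly random node $I$,
\[
\big(Z_I,\ n^{1/2}(\tilde{\m X}\m Q_n-\rho^{1/2}\m X)_I\big)\to\big(Z,\ \m\Sigma_\eff(Z)^{1/2}N\big)
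\]
in distribution, where $Z\sim F$ and $N$ is an independent standard Gaussian vector.
\end{thm}

The matrix $\m Q_n$ is the one that aligns $\m X_{\m A}$. The next theorem allows a very wide class of competitors. An \emph{estimator} is a matrix $\hat{\m X}$ with $n$ rows and a nonrandom number $o(n)$ of columns, computed from $\m A$ and possibly independent randomness.

\begin{thm}[Information bound]\label{thm:bound}
Under the conditions of Theorem~\ref{thm:clt}, let $\hat{\m X}$ be any estimator, even one that uses $H$, $F$ and $\rho$. Let $\m B$ be any conformable matrix, even one that depends on the latent positions. Then
\[
\Loss(\hat{\m X}\m B)\succeq\bar{\m\Sigma}_\eff-\op(1)\,\m I .
\]
\end{thm}

For instance, $\hat{\m X}$ could contain the embeddings under $n^{1/2}$ transformations chosen after looking at the data, with an oracle picking their best linear combination. The bound holds at every fixed model, so there is no superefficiency.

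\subsection{Rough weight distributions}

Refinement is safe when the smoothness condition fails.

\begin{thm}[No loss without smoothness]\label{thm:safe}
Under Assumption~\ref{ass} alone, $\Loss(\m X_{\m A}\m Q_n)\to\bar{\m\Sigma}_\ase$ in probability and $\Loss(\tilde{\m X}\m Q_n)\preceq\bar{\m\Sigma}_\ase+\op(1)\,\m I$. If the mean has low rank and $v>0$ on $\Z\times\Z$, then $\Loss(\tilde{\m X}\m Q_n)\preceq\bar{\m\Sigma}_\wls+\op(1)\,\m I$.
\end{thm}

Below the threshold, nothing more can be achieved. Neighboring nodes are about $n^{-1/d}$ apart, so an $s$-smooth model can give each node its own perturbation of size $n^{-s/d}$. This exceeds the noise level $(n\rho)^{-1/2}$ when $s<\gamma d/2$.

\begin{thm}[Sharpness of the threshold]\label{thm:rough}
Let $\M\subset\R^d$ be open, let $(F,H_0)$ satisfy Assumption~\ref{ass}, and compute $\phi$, $v$ and the covariances under $H_0$. Suppose that $f$ is bounded, that $\nu$ is finite (with an atom at zero in the sparse regime), that $h_0$ and $v$ are bounded away from zero, and that $h_0$ and its derivatives of each order in $(z,z')$ are bounded uniformly in $x$.

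Let $1\le s<\gamma d/2$, and fix an open $\M'\supset\Z$ with compact closure in $\M$. Let $\mathcal H_n$ consist of the symmetric families on $\M'$ whose densities are smooth in $(z,z')$ and satisfy $\sup_x\|h-h_0\|_{C^s}\le1/\log n$.
\begin{enumerate}
\item For every estimator $\hat{\m X}$ and every $\epsilon>0$,
\begin{align*}
\sup_{H\in\mathcal H_n}\Prob_H\Big\{\inf_{\m B}\tr\Loss(\hat{\m X}\m B)\ge\tr\bar{\m\Sigma}_\ase-\epsilon\Big\}&\to1,\\
\inf_{H\in\mathcal H_n}\Prob_H\Big\{\tr\Loss(\tilde{\m X}\m Q_n)\le\tr\bar{\m\Sigma}_\ase+\epsilon\Big\}&\to1 .
\end{align*}
\item Suppose $\kappa_0(z,z')=z^\top\Ipq z'$ and $\phi(z)=z$, and restrict $\mathcal H_n$ to families with this same mean. Then both statements hold with $\bar{\m\Sigma}_\wls$ in place of $\bar{\m\Sigma}_\ase$.
\end{enumerate}
\end{thm}

The Fisher information converges to that of $H_0$ uniformly over $\mathcal H_n$. It is still present below the threshold, but an analyst who does not know $H$ cannot use it.

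\section{Edge weight representation}\label{sec:rep}

\subsection{Chernoff information}

Different representations have different targets, so comparing them requires a criterion free of scale. Consider nodes at $z$ and $z+\delta$, in a chart, and an embedding with continuous invertible covariance $\m\Sigma$. The size-adjusted Chernoff information of \citet{gallagher} between these nodes is
\[
\tfrac18\,\delta^\top\m R(z)\delta+o(|\delta|^2),\qquad\text{where}\quad\m R=\D\phi^\top\m\Sigma^{-1}\D\phi .
\]
We call $\m R$ the \emph{resolution} of the embedding, using the pseudo-inverse if $\m\Sigma$ is singular.

\begin{lem}[Invariance of the refined resolution]\label{lem:res}
Under Assumption~\ref{ass}, $\m\Sigma_\eff\preceq\m\Sigma_\ase$ on $\Z$, and $\m\Sigma_\wls$ lies between them when it is defined. For every representation and embedding dimension, $\m R_\ase\preceq\m J$. Wherever $\D\phi$ is injective, $\m R_\eff=\m J$.
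\end{lem}

The matrix $\m J$ does not involve $f$. \citet{gallagher} show that Chernoff information is unchanged by affine transformations of the weights. In the setting of Theorem~\ref{thm:clt}, refinement extends this invariance, locally, to all representations for which $\phi$ is an immersion, and the common value is the largest possible.

\subsection{When a transformation is enough}

\begin{lem}\label{lem:gauss}
Let Assumption~\ref{ass} hold in the dense regime, with $\M\subset\R^d$ open, $\kappa_0(z,z')=z^\top\Ipq z'$ and $\phi(z)=z$. If $\m\Sigma_\ase=\m\Sigma_\eff$ on $\Z$, then for almost every $(z,z')$ the distribution of $f$ under $H(z,z')$ is Gaussian, with a variance that does not depend on $(z,z')$.
\end{lem}

In this setting, therefore, refinement is a strict improvement for every sufficiently smooth model of counts, thresholded data or zero-inflated weights.

\section{Conclusion}\label{sec:conc}

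For smooth weighted graphs, the problem of choosing a representation can be bypassed: one procedure, given no information about the model, is asymptotically as accurate as any estimator given all of it. For rough graphs the same procedure attains the weaker bounds that then apply.

Several matters are not settled here. We have no exact bound at $s=\gamma d/2$. Our expansion is in Frobenius norm, so it describes a typical node and not the worst one. Block models, whose latent space is finite, fall outside our definition and are governed by error exponents. Finally, the results are asymptotic. The tuning in \eqref{eq:tuning} grows very slowly, and we make no claim about performance at a given sample size.

\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proofs of the limit theorems and lower bounds}

Assumption~\ref{ass} is in force throughout. Put
\[
\sigma=(n\rho)^{-1/2},\qquad \m M^a=\m A^a/\rho=\m P^a+\m E^a,\qquad \m M=\m M^0,\qquad \m E=\m E^0 .
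\]
We write $\m Y\approx\m Y'$ if $\|\m Y-\m Y'\|_F=\op(\rho^{-1/2})$, noting that $\rho^{-1/2}=\sigma n^{1/2}$. A matrix $\m Y$ is \emph{near} a subspace with projection $\m\Pi$ if $\m\Pi\m Y\approx\m Y$. For a function $u$ on $\Z$, $u(\m Z)$ has rows $u(Z_i)$, over the nodes under discussion. For $i\in V_r$, define $\m e_{rc}(\psi)_i$ like $\m e(\psi)_i$, but summing over $j\in V_c\setminus\{i\}$ and dividing by $n_c\rho$. Events of vanishing probability are ignored.

By conditions ii and iii and H\"older's inequality, $f_a\ell$ has a bounded second moment. Uniform integrability then justifies differentiating under the integral, so that
\[
\int\ell\ud H=0,\qquad\nabla_z\kappa_a=\int f_a\ell\ud H,
\]
and shows that $\nabla_z\kappa_a$ and $\m J$ are continuous in $z$. The $\kappa_a$ are thus bounded and Lipschitz on compact sets, uniformly in $a$. Likewise $v$ is continuous.

\begin{prop}\label{prop:noise}
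\leavevmode
\begin{enumerate}
\item $\max_{a\le k}\|\m E^a\|=\Op(n\sigma)$. For unit vectors $x,y$ determined by $\m Z$, $\E\{(x^\top\m Ey)^2\mid\m Z\}\le C/\rho$.
\item If $\|\psi\|<\infty$, then $\rho\,\E\|\m e(\psi)\|_F^2$ and $\rho\,\E\|\m e_{rc}(\psi)\|_F^2$ are at most $2\|\psi\|^2$. Moreover $\rho\,\m e(\psi)^\top\m e(\psi)\to\int\cov_z(\psi)\ud F$ in probability and, given $Z_1=z$, $\m e(\psi)_1/\sigma\to\mathcal N\{0,\cov_z(\psi)\}$ for almost every $z$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{i.} A symmetric matrix with independent centered entries bounded by $\sigma_2$, whose variances sum to at most $\sigma_1^2$ in each row, has norm exceeding $4\sigma_1+t$ with probability at most $n\exp(-ct^2/\sigma_2^2)$ \citep[Corollary 3.12 and Remark 3.13]{bvh}. Truncating $f$ at $4\beta\log n$ changes no entry with probability $1-O(n^{-2})$, and shifts the means by $O(n^{-2})$. Given $\m Z$, apply the bound with $\sigma_1=Cn\sigma$, $\sigma_2=C\rho^{-1}\log n$ and $t=C'\rho^{-1}\log^{3/2}n\le C'n\sigma$, and take a union bound over $a$. The diagonal of $\m E^a$ is bounded. The second claim holds because the entries have variance at most $C/\rho$.

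\textbf{ii.} The moment bounds follow from independence. They allow us to assume $\psi$ bounded when proving the convergence in probability. Given $\m Z$, the vectors $\m e(\psi)_i/\sigma$ then have bounded fourth moments. Two of them become independent after removing from each one summand of size $O(\sigma)$. The entries of $\rho\,\m e(\psi)^\top\m e(\psi)$, which is the average of their outer products, therefore have conditional variance $o(1)$. The conditional mean converges by the law of large numbers for U-statistics. The last claim is Lindeberg's theorem, the summands being independent and identically distributed given $Z_1$.
\end{proof}

\begin{prop}\label{prop:ase}
A target exists. For any target there is $\m Q_n\in\Opq$ such that, with $\m W=w(\m Z)$ and $\hat{\m W}=n\rho^{1/2}\m U_{\m A}|\m\Lambda_{\m A}|^{-1/2}\sgn(\m\Lambda_{\m A})\m Q_n$,
\[
\m P\hat{\m W}/n\approx\m X,\qquad\|\hat{\m W}-\m W\|_F=\op(n^{1/2}),\qquad\rho^{-1/2}\m X_{\m A}\m Q_n\approx\m X+\m e(\psi_\ase).
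\]
Also,
\begin{equation}\label{eq:rate}
\|(\m I-\m U_{\m A}\m U_{\m A}^\top)\m W\|_F=\Op(\sigma n^{1/2}).
\end{equation}
\end{prop}

\begin{proof}
We use the following alignment twice. Let $\m X_1\in\R^{n\times D}$ have singular values of order $n^{1/2}$, let $\m X_2=\m X_1\m B$, and suppose $\|\m X_2\Ipq\m X_2^\top-\m X_1\Ipq\m X_1^\top\|\le\epsilon n$ with $\epsilon$ small. Then $\m B\Ipq\m B^\top=\Ipq+O(\epsilon)$. The power series square root $\m T=(\m B\Ipq\m B^\top\Ipq)^{1/2}$ satisfies $\m T^\top=\Ipq\m T\Ipq$, hence $\m T\Ipq\m T^\top=\m B\Ipq\m B^\top$. So
\begin{equation}\label{eq:align}
\m Q=\m B^{-1}\m T\in\Opq,\qquad\m X_2\m Q=\m X_1\m T,\qquad\m T=\m I+O(\epsilon).
\end{equation}

Write $\m P=\m U\m\Lambda\m U^\top+\m P_\perp$, where the first term is the best rank $D$ approximation. The spectrum of $\m P/n$ converges to that of $\kappa_0$ \citep[Theorem 3.1]{kg}. For $t\le D$, a second moment calculation gives $\|(\m P/n-\lambda_t)u_t(\m Z)\|=\Op(1)$. By the eigengap,
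\begin{equation}\label{eq:pop}
\|(\m I-\m U\m U^\top)u_t(\m Z)\|=\Op(1).
\end{equation}
The vectors $n^{-1/2}u_t(\m Z)$ are asymptotically orthonormal, so $\|\m U\m\Lambda\m U^\top-\m\Phi\Ipq\m\Phi^\top\|=\op(n)$. Applying \eqref{eq:align} to $\m X_1=\m U\m U^\top\m\Phi$ and $\m X_2=\m U|\m\Lambda|^{1/2}$ produces a target.

Let $\hat{\m\Lambda}=\m\Lambda_{\m A}/\rho$ and $\m U_{\m A}=\m U\m G+\m N$, where $\m G=\m U^\top\m U_{\m A}$. The Weyl and Davis--Kahan inequalities give $\sgn\hat{\m\Lambda}=\Ipq$, $\|\m N\|_F=\Op(\sigma)$ and $\m G\m G^\top=\m I+\Op(\sigma^2)$. With \eqref{eq:pop}, this proves \eqref{eq:rate}. By Proposition~\ref{prop:noise}, and since $\|\m P_\perp\|_F=O(n)$,
\[
\|\m U^\top\m E\m U_{\m A}\|_F+n^{-1}\|\m P_\perp\m E\m U_{\m A}\|_F=\Op(\rho^{-1/2}+n\sigma^2)=\op(n\sigma).
\]
Multiplying $\m M\m U_{\m A}=\m U_{\m A}\hat{\m\Lambda}$ by $\m P_\perp$ and by $\m U^\top$ gives
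\[
(\m P_\perp\m U_{\m A})\hat{\m\Lambda}-\m P_\perp(\m P_\perp\m U_{\m A})=\m P_\perp\m E\m U_{\m A},\qquad\m\Lambda\m G\hat{\m\Lambda}^{-1}=\m G+\op(\sigma).
\]
Solving the first equation column by column, using the eigengap, shows $\|\m P_\perp\m U_{\m A}\|_F=\op(n\sigma)$. By the second, $\m X_2=\m U\m\Lambda\m G|\hat{\m\Lambda}|^{-1/2}\Ipq$ satisfies $\m X_2\Ipq\m X_2^\top=\m U\m\Lambda\m U^\top+\op(n\sigma)$. Let $\m Q_n$ be given by \eqref{eq:align} with $\m X_1=\m X$. Then
\[
\m X\Ipq\m X^\top\hat{\m W}/n=\m X_2\m Q_n=\m X\m T,\qquad\m T=\m I+\op(\sigma).
\]
Hence $\m U\m U^\top\hat{\m W}=n\m X(\m X^\top\m X)^{-1}\Ipq\m T=\m W+\op(n^{1/2})$. The columns of $\hat{\m W}$ lie in the span of $\m U_{\m A}$, which is at angle $\Op(\sigma)$ from that of $\m U$, so $\hat{\m W}=\m W+\op(n^{1/2})$ too. It follows that $\m P_\perp\hat{\m W}/n\approx0$ and $\m P\hat{\m W}/n\approx\m X$. Finally,
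\[
\rho^{-1/2}\m X_{\m A}\m Q_n=\m M\hat{\m W}/n\approx\m X+\m E\m W/n\approx\m X+\m e(\psi_\ase).\qedhere
\]
\end{proof}

\begin{prop}\label{prop:cluster}
For continuous $u:\Z\to\R$, the vector of cluster averages $\bar u=\m\Gamma_c\m\Gamma_c^\top u(\m Z)$ satisfies $\|\bar u-u(\m Z)\|=\op(n^{1/2})$.
\end{prop}

\begin{proof}
All matrices here are $cc$ blocks. Let $\m\Pi_a$ project onto the $k$ leading eigenvectors of $\m M^a$. Then
\[
\|\m M^a\m\Pi_a-\m P^a\|_F\le k^{1/2}\|\m E^a\|+\|\m P^a(\m I-\m\Pi_a)\|_F .
\]
The first term is $\op(n)$ uniformly in $a\le k$, since $k=(n\rho)^{o(1)}$. The second is at most $Cn$, and we claim it is $\op(n)$ for each fixed $a$. Indeed, $\|\m P^a(\m I-\m\Pi_a)\|\le k^{-1/2}\|\m P^a\|_F+2\|\m E^a\|=\op(n)$. Also $\kappa_a$ is uniformly within $\epsilon$ of a kernel of some finite rank $T$. Splitting along the column space of that kernel matrix bounds the Frobenius norm by $T^{1/2}\op(n)+\epsilon n$.

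Up to scale, the matrix being clustered is therefore within $\op(n^{1/2})$ in Frobenius norm of $\m K=n_c^{-1/2}[2^{-a}\m P^a]_{a\le k}$. The rows of $\m K$ are uniformly Lipschitz in $Z_i$, so its optimal $k$-means cost is $o(n)$. The constant-factor guarantee then gives $\|(\m I-\m\Gamma_c\m\Gamma_c^\top)\m K\|_F^2=\op(n)$.

By the law of large numbers and equicontinuity, $\|\m K_i-\m K_j\|^2=\varrho(Z_i,Z_j)+\op(1)$ uniformly in $i,j$, where
\[
\varrho(z,\tilde z)=\sum_{a\ge0}4^{-a}\int\{\kappa_a(z,z')-\kappa_a(\tilde z,z')\}^2\ud F(z').
\]
This function is continuous. It is positive off the diagonal, by identifiability and because the dictionary determines a distribution. By compactness, $|u(z)-u(\tilde z)|^2\le\epsilon+C_\epsilon\varrho(z,\tilde z)$ for every $\epsilon>0$. The sum of squares within a cluster $\mathcal C$ equals $(2|\mathcal C|)^{-1}$ times the sum of squared differences over its ordered pairs. Thus $\|\bar u-u(\m Z)\|^2\le\epsilon n+C_\epsilon\op(n)$.
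\end{proof}

A \emph{feature} is a function $\eta(x,z')\in\R^L$ which is a finite sum of terms $f_a(x)u(z')$, with $u:\Z\to\R^L$ continuous. Its mean $\mu(z)$ and empirical mean $\mu_n(z)$ are the corresponding sums of
\[
\int\kappa_a(z,z')u(z')\ud F(z')\qquad\text{and}\qquad n_c^{-1}\sum_{j\in V_c}\kappa_a(z,Z_j)\bar u_j .
\]
Note that $\D\mu(z)=\cov_z(\eta,\ell)$. By Proposition~\ref{prop:cluster}, the law of large numbers and equicontinuity, $\mu_n\to\mu$ uniformly near $\Z$, in probability. If $H$ is $s$-smooth with $s>1$, then $\mu_n$ is bounded in $C^s$, so the convergence holds in $C^1$.

\begin{prop}\label{prop:sieve}
Let $\eta$ be a feature and let $g_n:\R^L\to\R^D$ be random maps, depending arbitrarily on $(\m A,\m Z)$, with $\|g_n\|_{C^s}=\Op(1)$ for some $s>\max(1,\gamma d/2)$. Then the matrix with rows
\[
g_n\{\mu_n(Z_i)\}+\D g_n\{\mu_n(Z_i)\}\,\m e_{rc}(\eta)_i,\qquad i\in V_r,
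\]
is near $S_{rc}$.
\end{prop}

\begin{proof}
Rescale $\m Y_{rc}$ to $\m Y=n_c^{-1/2}[2^{-a}\m M^a_{rc}\m\Gamma_c]_{a\le k}$, which leaves $S_{rc}$ unchanged. The contribution of the $\m P^a$ to row $i$ is a uniformly Lipschitz function of $Z_i$. The contribution of the $\m E^a$ has squared Frobenius norm $\Op(kn\sigma^2)$, so all but $m/2$ of its rows have norm $\Op\{\sigma(kn/m)^{1/2}\}$. Cover $\Z$ by at most $m/2$ sets of diameter $Cm^{-1/d}$, and give each exceptional row a set of its own. This covers the rows of $\m Y$ by $m$ sets of diameter at most
\[
\epsilon_n=\Op\{m^{-1/d}+\sigma(kn/m)^{1/2}\}.
\]
Every row is within $\epsilon_n$ of a center, since otherwise farthest-first traversal would exhibit $m+1$ rows at mutual distances greater than $\epsilon_n$. By \eqref{eq:tuning} and the condition on $s$, we have $\epsilon_n^s=\op(\sigma)$.

Let $y_i$ be the sum of $n_c^{-1}\sum_{j\in V_c}\m M^a_{ij}\bar u_j$ over the terms of $\eta$. For large $n$ it is the image of $\m Y_i$ under a linear map of bounded norm, the same for all $i$. On each cell, $g_n(y_i)$ is therefore within $\Op(\epsilon_n^s)$ of its Taylor polynomial about the center, whose degree is eventually at most $k$. So the matrix with rows $g_n(y_i)$ is near $S_{rc}$.

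Since $\|\m E^a_{rc}\{\bar u-u(\m Z)\}\|_F/n_c=\op(\sigma n^{1/2})$, we have $(y_i)_i\approx\mu_n(\m Z)+\m e_{rc}(\eta)$. As $g_n$ is Lipschitz, we may replace $y_i$ by $\mu_n(Z_i)+\m e_{rc}(\eta)_i$. Linearizing $g_n$ leaves in row $i$ a remainder at most $\Op(1)|\m e_{rc}(\eta)_i|^{\min(s,2)}$. Bernstein's inequality gives $\max_i|\m e_{rc}(\eta)_i|=\op(1)$, and $\|\m e_{rc}(\eta)\|_F=\Op(\rho^{-1/2})$, so the remainder is $\approx0$.
\end{proof}

The next result says that $S_{rc}$ nearly contains a good estimator of the signal in the other half of the data. Let
\[
\theta_n(z)=n_{\bar c}^{-1}\sum_{j\in V_{\bar c}}\kappa_0(z,Z_j)\hat{\m W}_j,\qquad\m\Theta_{rc}=\{\theta_n(Z_i)\}_{i\in V_r}.
\]
By Proposition~\ref{prop:ase}, $\theta_n\to\int\kappa_0(\cdot,z')w(z')\ud F(z')=\phi$, in the same senses as $\mu_n\to\mu$.

\begin{prop}\label{prop:near}
The matrix $\m\Theta_{rc}+\m e_{rc}(\psi)$ is near $S_{rc}$ in each of these cases:
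\begin{enumerate}
\item $\psi=\psi_\eff$, and $H$ is $s$-smooth with $s>\max(1,\gamma d/2)$;
\item $\psi=\psi_\wls$, the mean has low rank and $v>0$ on $\Z\times\Z$;
\item $\psi=\psi_\ase$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $\epsilon>0$. In the first two cases we construct, for each $z_t\in\Z$, a neighborhood $O_t$, a feature $\eta^t$ and maps $g_n^t$ as in Proposition~\ref{prop:sieve}, such that on $O_t\cap\Z$
\begin{equation}\label{eq:local}
g^t_n\circ\mu^t_n=\theta_n,\qquad\D g^t_n\{\mu^t_n(z)\}\to\m B^t(z)\text{ uniformly},\qquad\tr\cov_z\{\m B^t(z)\eta^t-\psi\}\le\epsilon,
\end{equation}
where $\m B^t$ is nonrandom and bounded. We then glue these maps together.

\emph{Local construction in case i.} Work in a chart at $z_t$. Bounded features are dense for the seminorm given by $\cov_{z_t}$, so choose an $\R^d$-valued one, $\eta^t$, close to $\m J(z_t)^{-1}\ell(\cdot\,;z_t,\cdot)$. Then $\D\mu^t(z_t)$ is close to the identity. Put $\m B^t=\D\phi\,(\D\mu^t)^{-1}$. Since $\cov_z(\m B^t\eta^t,\ell)=\D\phi$, the function $\psi_\eff$ is the projection of $\m B^t\eta^t$ onto the span of the coordinates of $\ell$. Hence
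\[
\tr\cov_z(\m B^t\eta^t-\psi_\eff)=\tr\cov_z(\m B^t\eta^t)-\tr\m\Sigma_\eff(z).
\]
The right side is continuous in $z$, and is less than $\epsilon$ at $z_t$ if $\eta^t$ is chosen close enough. On a fixed ball about $z_t$ we have $\|\D\mu^t_n-\m I\|\le1/2$. So for $O_t$ small, $\mu_n^t$ has an inverse, bounded in $C^s$, on a fixed neighborhood of the closure of $\mu^t(O_t)$. Let $g_n^t$ be $\theta_n\circ(\mu_n^t)^{-1}$ times a fixed smooth cutoff, supported in that neighborhood and equal to one near that closure. This gives \eqref{eq:local}.

\emph{Local construction in case ii.} Take $\eta^t=\psi_\wls(\cdot\,;z_t,\cdot)$ and $\m B^t=\m I$. As $\kappa_0(z,z')=\phi(z)^\top\Ipq\phi(z')$ on $\Z\times\Z$, we have $\theta_n=\m C_n\phi$ and $\mu_n^t=\m C_n^t\phi$ there, for matrices $\m C_n,\m C_n^t\to\m I$. Let $g^t_n(y)$ be $\m C_n(\m C_n^t)^{-1}y$ times a fixed smooth cutoff equal to one near $\phi(\Z)$. These maps are bounded in every $C^s$, whatever the smoothness of $H$. Continuity of $v$ gives \eqref{eq:local} for $O_t$ small.

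\emph{Gluing.} Take a finite subcover $O_1,\dots,O_T$ of $\Z$, and $\epsilon_0>0$ such that each subset of $\Z$ of diameter at most $\epsilon_0$ lies in some $O_t$. By identifiability, any two points of $\Z$ are separated by the mean of some feature. By compactness, there are a feature $\eta^0$ and $\epsilon_1>0$ with $|\mu^0(z)-\mu^0(\tilde z)|>3\epsilon_1$ whenever $|z-\tilde z|\ge\epsilon_0$. Take a finite smooth partition of unity near $\mu^0(\Z)$ whose supports have diameter at most $\epsilon_1$. The points $z\in\Z$ with $\mu^0(z)$ within $\epsilon_1$ of a given support all lie in one $O_t$. Grouping accordingly gives smooth, compactly supported $\chi_1,\dots,\chi_T\ge0$, which sum to one near $\mu_n^0(\Z)$, and such that $\mu^0_n(z)\in\operatorname{supp}\chi_t$ implies $z\in O_t$. Set
\[
\eta=(\eta^0,\dots,\eta^T),\qquad g_n(y^0,\dots,y^T)=\sum_{t=1}^T\chi_t(y^0)g_n^t(y^t).
\]
Then $g_n\circ\mu_n=\theta_n$ on $\Z$, and the derivative in $y^0$ at $\mu_n(z)$ is $\theta_n(z)\sum_t\D\chi_t=0$. By Proposition~\ref{prop:sieve}, $\m\Theta_{rc}+\m e_{rc}(\psi^\epsilon)$ is near $S_{rc}$, where $\psi^\epsilon=\sum_t\chi_t\{\mu^0(z)\}\m B^t(z)\eta^t$. By convexity $\|\psi^\epsilon-\psi\|^2\le\epsilon$. Letting $\epsilon\to0$ and using Proposition~\ref{prop:noise} proves cases i and ii.

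\emph{Case iii.} Let $\m W'=\m U_{\m A}\m U_{\m A}^\top\m W$ and $\m W''=\m U_c\m U_c^\top\m W_c$, where a single subscript on $\m W$ or $\m W'$ selects rows. By \eqref{eq:rate}, for the whole graph and for the subgraph on $V_c$, these are within $\Op(\sigma n^{1/2})$ of $\m W$ and $\m W_c$. Since $\hat{\m W}=\m W'\{\m I+\op(1)\}$, we may replace $\hat{\m W}$ by $\m W'$ in $\m\Theta_{rc}$. The columns of $\m M_{rc}\m W''/n_c\approx\m P_{rc}\m W''/n_c+\m e_{rc}(\psi_\ase)$ lie in $S_{rc}$. It therefore suffices to show that $\m\Xi(\kappa_0)$ is near $S_{rc}$, where
\[
\m\Xi(\kappa)_i=n_{\bar c}^{-1}\sum_{j\in V_{\bar c}}\kappa(Z_i,Z_j)\m W'_j-n_c^{-1}\sum_{j\in V_c}\kappa(Z_i,Z_j)\m W''_j .
\]
Let $\kappa$ be bounded. Replacing $\m W'$ and $\m W''$ by $\m W$ changes $\m\Xi(\kappa)$ by at most $n^{-1}\|\{\kappa(Z_i,Z_j)\}\|_F\,\Op(\rho^{-1/2})$. After this replacement, apart from the term $j=i$, row $i$ is a difference of two averages with the same mean given $Z_i$. The expected squared Frobenius norm is then at most $C\|\kappa\|_{L^2}^2+o(1)$. So $\rho^{1/2}\|\m\Xi(\kappa)\|_F$ is asymptotically small in probability when $\|\kappa\|_{L^2}$ is small.

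Expanding $\kappa_0$ in eigenfunctions, it remains to treat $\kappa(z,z')=\lambda_tu_t(z)u_t(z')$ with $\lambda_t\ne0$. Then $\m\Xi(\kappa)$ is $\lambda_tu_t(\m Z)$ times a row vector of norm $\Op(\sigma)$. By Propositions~\ref{prop:noise} and~\ref{prop:cluster}, $\lambda_tu_t(\m Z)$ is within $\op(n^{1/2})$ of $\m M_{rc}\bar u_t/n_c\in S_{rc}$. This completes the proof.
\end{proof}

\begin{prop}\label{prop:orth}
We have $\m\Pi_{rc}\m e_{rc}(\psi_\eff)\approx0$. If $\m\Pi$ is any orthogonal projection on $\R^n$ computed from $\m A$, of rank at most $r_n=o(n)$, then $\m\Pi\m e(\psi_\eff)\approx0$.
\end{prop}

\begin{proof}
We start with the second claim. Each coordinate of $\psi_\eff$ has the form $\xi(z)\cdot\ell$ for a vector field $\xi$. By approximation and Proposition~\ref{prop:noise}, we may assume $\xi$ is smooth with compact support in $\Z^\circ$. Let $\mathcal P$ be the likelihood of $\m A$ given $\m Z$, and set
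\[
\partial_i=\xi(Z_i)\cdot\nabla_{Z_i},\qquad\tau_i=\frac{\partial_i\log\mathcal P}{n\rho},\qquad b_i=\frac{\operatorname{div}(\pi\xi)}{\pi}(Z_i).
\]
In the dense regime $\tau=\m e(\xi\cdot\ell)$. In the sparse regime the score of one weight is centered, equals $\ell$ for $x\ne0$, and is $O(\rho)$ at $x=0$. Subtracting its value at zero shows that $\tau=\m e\{\xi\cdot\ell+O(\rho)\mathbb I(x\neq0)\}$.

Let $y=\m e(\tilde\psi)$, where $\tilde\psi$ is a finite sum of terms $f_a(x)u(z)u'(z')$ with $a\ge1$ and $u,u'$ smooth. Such sums are dense for $\|\cdot\|$. Apply the divergence theorem in $Z_i$ with $\m A$ held fixed. \emph{The projection $\m\Pi$ is then constant}, so
\[
\E\{(n\rho\tau_i+b_i)(\m\Pi y)_i\}=-\E\sum_j\m\Pi_{ij}\,\partial_iy_j .
\]
Summing over $i$, and writing $\partial y$ for the matrix $(\partial_iy_j)$,
\begin{equation}\label{eq:stein}
n\rho\,|\E(\tau^\top\m\Pi y)|\le\big(\E\|b\|^2\,\E\|y\|^2\big)^{1/2}+r_n\E\|\partial y\| .
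\end{equation}
For $i\ne j$ we have $|\partial_iy_j|\le C\{\mathbb I(\m A_{ij}\ne0)+\rho\}/(n\rho)$, and $|\partial_iy_i|$ is at most the sum of these bounds over $j$. The expected maximum degree is $O(n\rho)$, so bounding row and column sums gives $\E\|\partial y\|=O(1)$. Also $\E\|y\|^2=O(1/\rho)$. The right side of \eqref{eq:stein} is therefore $o(n)$ provided
\begin{equation}\label{eq:b}
\E\|b\|^2=o(n^2\rho),
\end{equation}
which holds because $b_i$ is bounded. It follows that
\begin{equation}\label{eq:proj}
\rho\,\E\|\m\Pi y\|^2\le o(1)+\rho\,\E(\|y\|\,\|y-\tau\|).
\end{equation}
The right side is at most $o(1)+2\|\tilde\psi\|\,\|\tilde\psi-\xi\cdot\ell\|$. Letting $\tilde\psi\to\xi\cdot\ell$ proves the claim.

For the first claim, $\m\Pi_{rc}$ is computed from $\m A_{rc}$ and $\m A_{cc}$. Let $\mathcal P$ be the likelihood of these blocks only. Their entries involving a node $i\in V_r$ are exactly the $\m A_{ij}$ with $j\in V_c$. The same argument applies, with $\m e_{rc}$ for $\m e$ and $n_c\rho$ for $n\rho$.
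\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

The rows of $\rho^{-1/2}\tilde{\m X}\m Q_n$ in $V_r$ are $n^{-1}\sum_c\m\Pi_{rc}(\m P_{r\bar c}+\m E_{r\bar c})\hat{\m W}_{\bar c}$. The block $\m A_{r\bar c}$ shares no edge with $\m A_{rc}$ or $\m A_{cc}$, so it is independent of $\m\Pi_{rc}$ given $\m Z$. Proposition~\ref{prop:noise} gives
\[
\E\|n^{-1}\m\Pi_{rc}\m E_{r\bar c}\m W_{\bar c}\|_F^2\le C\,\E(\dim S_{rc})/(n\rho)=o(1/\rho),
\]
and $n^{-1}\|\m E\|\,\|\hat{\m W}-\m W\|_F=\op(\rho^{-1/2})$. Hence
\[
(\rho^{-1/2}\tilde{\m X}\m Q_n)_r\approx\sum_c\frac{n_{\bar c}}n\m\Pi_{rc}\m\Theta_{rc}.
\]
By Proposition~\ref{prop:ase}, and because $|n_1-n_2|\le1$,
\begin{equation}\label{eq:halves}
\sum_c\frac{n_{\bar c}}n\m\Theta_{rc}=(\m P\hat{\m W}/n)_r\approx\m X_r,\qquad\sum_c\frac{n_{\bar c}}n\m e_{rc}(\psi)\approx\frac12\sum_c\m e_{rc}(\psi)\approx\m e(\psi)_r .
\end{equation}
In each case of Proposition~\ref{prop:near} we have $\m\Pi_{rc}\m\Theta_{rc}\approx\m\Theta_{rc}+\m e_{rc}(\psi)-\m p_{rc}$, where $\m p_{rc}=\m\Pi_{rc}\m e_{rc}(\psi)$. Therefore
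\begin{equation}\label{eq:master}
(\rho^{-1/2}\tilde{\m X}\m Q_n-\m X)_r\approx\m e(\psi)_r-\tfrac12(\m p_{r1}+\m p_{r2}).
\end{equation}
For $\psi=\psi_\eff$, Proposition~\ref{prop:orth} gives $\m p_{rc}\approx0$, which is the stated expansion. Its consequences follow from Proposition~\ref{prop:noise}, since a uniformly random row of a matrix with Frobenius norm $\op(1)$ has norm $\op(n^{-1/2})$.\qed

\subsection{Proof of Theorem~\ref{thm:bound}}

Condition on any auxiliary randomness. Let $\m\Pi$ project onto the sum of the column space of $\hat{\m X}$ and the four spaces $S_{rc}$, viewed as subspaces of $\R^n$. It is computed from $\m A$ and has rank $o(n)$. Take $\psi=\psi_\eff$. By Proposition~\ref{prop:near} and \eqref{eq:halves}, $(\m I-\m\Pi)\{\m X+\m e(\psi)\}\approx0$. By Proposition~\ref{prop:orth}, $\m\Pi\m e(\psi)\approx0$. So $(\m I-\m\Pi)\m X\approx-\m e(\psi)$. Since $(\m I-\m\Pi)\hat{\m X}=0$, we have, simultaneously for all $\m B$,
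\[
\Loss(\hat{\m X}\m B)\succeq\rho\,\m X^\top(\m I-\m\Pi)\m X=\rho\,\m e(\psi)^\top\m e(\psi)+\op(1).
\]
Proposition~\ref{prop:noise} identifies the limit.\qed

\subsection{Proof of Theorem~\ref{thm:safe}}

The claim about $\m X_{\m A}$ follows from Propositions~\ref{prop:noise} and~\ref{prop:ase}. For $\tilde{\m X}$, use \eqref{eq:master} with $\psi=\psi_\ase$ or $\psi_\wls$, and omit $\psi$ from the notation. We have $\m e_{rc}^\top\m p_{rc}=\m p_{rc}^\top\m p_{rc}$. Given $\m Z$, the matrices $\m e_{r\bar c}$ and $\m p_{rc}$ are independent, and $\psi$ is $f(x)$ times a bounded function. So, given $\m Z$ and $\m p_{rc}$, the entries of $\m e_{r\bar c}^\top\m p_{rc}$ have mean zero and variance at most $C\sigma^2\|\m p_{rc}\|_F^2$. They are therefore $\op(1/\rho)$. Using $\m e_r\approx(\m e_{r1}+\m e_{r2})/2$, the Gram matrix of the right side of \eqref{eq:master} is
\[
\m e_r^\top\m e_r-\tfrac14(\m p_{r1}-\m p_{r2})^\top(\m p_{r1}-\m p_{r2})+\op(1/\rho).
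\]
Drop the middle term, sum over $r$ and apply Proposition~\ref{prop:noise}.\qed

\subsection{Proof of Theorem~\ref{thm:rough}}

\emph{Upper bounds.} Along any sequence $H_n\in\mathcal H_n$, we have $h_n/h_0\to1$ uniformly. The kernels $\kappa_a$ converge to those of $H_0$ and remain Lipschitz, both uniformly in $a$. Propositions~\ref{prop:noise}--\ref{prop:sieve}, cases ii and iii of Proposition~\ref{prop:near}, and Theorem~\ref{thm:safe} use only these properties, together with the eigengap and identifiability of the limit. So they hold along the sequence, with limits computed under $H_0$. The one change is in \eqref{eq:rate} and its use in case iii. There $w$ is replaced by its projection onto the leading $D$-dimensional eigenspace under $H_n$, which converges uniformly to $w$ by the eigengap. As the sequence is arbitrary, all these conclusions hold uniformly over $\mathcal H_n$, and hence under any prior on it.

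\emph{A prior on $\mathcal H_n$.} Let $\varsigma=n^{-1/d-\alpha}$ and $\delta=n^{-\gamma/2+\alpha}$, where $\alpha>0$ is small enough that $\delta\varsigma^{-s}$ is a negative power of $n$. This is possible because $s<\gamma d/2$. Tile $\R^d$ by cubes of side $\varsigma$. For each cube $C$, take a smooth $\beta_C:\R^d\to[0,1]$, supported in the interior of $C$ and equal to one at distance at least $\varsigma/\log n$ from its complement, with derivatives of order $j$ of size $O(\varsigma^{-j}\log^jn)$. Let the $\omega_C\in\R^D$ be independent, with density $\varpi(\omega)\propto(1-|\omega|^2)_+^2$, which has finite Fisher information. Put
\[
u=\delta\sum_C\omega_C\beta_C,\qquad\text{so that}\qquad\|u\|_{C^s}\le\delta\varsigma^{-s}(\log n)^{O(1)}=o(1/\log n).
\]
In the dense regime let $\chi=h_0(f-\kappa_0)$. In the sparse regime let $\chi=h_0f$ for $x\ne0$, and $\chi=-\kappa_0/\nu(\{0\})$ at $x=0$. In both, $\int\chi\ud\nu=0$ and $\int f\chi\ud\nu=v$. With $Tz=z+u(z)$, define for parts i and ii respectively
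\begin{align*}
h_u(x\mid z,z')&=h_0(x\mid z,z')+\{u(z)^\top w(z')+u(z')^\top w(z)\}\,\chi(x\mid z,z'),\\
h_u(x\mid z,z')&=h_0(x\mid Tz,Tz')+\{\kappa_0(z,z')-\kappa_0(Tz,Tz')\}\,\frac{\chi(x\mid Tz,Tz')}{v(Tz,Tz')} .
\end{align*}
For large $n$ both are symmetric families of positive densities, and under the second the mean of $f$ is exactly $\kappa_0(z,z')$. In each case $h_u-h_0$ is a smooth function of $(z,z',u(z),u(z'))$ that vanishes when $u=0$. Hence $\|h_u-h_0\|_{C^s}=O(\|u\|_{C^s})$, and we have a prior on $\mathcal H_n$.

\emph{Orthogonality under the prior.} By the proof of Theorem~\ref{thm:bound}, it suffices to show that $\m\Pi\m e(\psi_\ase)\approx0$ in part i, and $\m\Pi\m e(\psi_\wls)\approx0$ in part ii, for every projection $\m\Pi$ of rank $o(n)$ computed from $\m A$. By approximation, it is enough to treat $y=\m e(\psi)$ with, respectively,
\[
\psi=\xi(z)^\top w(z')f(x)\qquad\text{and}\qquad\psi=\xi(z)^\top\Ipq z'\,f(x)/v(z,z'),
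\]
where $\xi$ is smooth with compact support in $\Z^\circ$.

Let $\tilde\beta_C$ be a second cutoff with the same derivative bounds, supported in the interior of $\{\beta_C=1\}$ and equal to one at distance at least $2\varsigma/\log n$ from the complement of $C$. Let $C(i)$ be the cube containing $Z_i$. Set $\zeta_i=\tilde\beta_{C(i)}(Z_i)$ if no other node lies in $C(i)$, and $\zeta_i=0$ otherwise. Since $n\varsigma^d\to0$ and $\pi$ is bounded near the support of $\xi$,
\begin{equation}\label{eq:alone}
\E\{(1-\zeta_i)^2|\xi(Z_i)|^2\}\to0 .
\end{equation}
We repeat the proof of Proposition~\ref{prop:orth}, with $\mathcal P$ the likelihood of $\m A$ given $(\m Z,\omega)$ and, respectively,
\[
\partial_i=\zeta_i\,\xi(Z_i)\cdot\delta^{-1}\nabla_{\omega_{C(i)}}\qquad\text{and}\qquad\partial_i=\zeta_i\,\xi(Z_i)\cdot\big(\nabla_{Z_i}-\delta^{-1}\nabla_{\omega_{C(i)}}\big).
\]
Neither operator changes $Z_j$ or $u(Z_j)$ for $j\ne i$. The first moves $u(Z_i)$ with velocity $\zeta_i\xi(Z_i)$. The second moves $Z_i$ with this velocity and leaves $TZ_i$ fixed. Thus $\partial_ih_u(x\mid Z_i,Z_j)$ equals, respectively,
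\[
\zeta_i\,\xi(Z_i)^\top w(Z_j)\,\chi(x\mid Z_i,Z_j)\qquad\text{and}\qquad\zeta_i\,\xi(Z_i)^\top\Ipq Z_j\,\frac{\chi(x\mid TZ_i,TZ_j)}{v(TZ_i,TZ_j)} .
\]
The contribution of $\m A_{ij}$ to $\partial_i\log\mathcal P$ is therefore the centered version of $\zeta_i\{\psi+o(1)\mathbb I(x\ne0)\}$, uniformly. With \eqref{eq:alone}, the vector $\tau_i=\partial_i\log\mathcal P/(n\rho)$ satisfies $\rho\,\E\|y-\tau\|^2\to0$.

Integrate by parts in $(Z_i,\omega_C)$, one cube at a time, with the other variables fixed. There are no boundary terms, because of $\tilde\beta_C$, $\xi$ and $\varpi$. The divergence term now satisfies
\[
|b_i|=O\big\{\varsigma^{-1}\log n+\delta^{-1}|\nabla\log\varpi(\omega_{C(i)})|\big\}.
\]
As $s\ge1$, we have $\varsigma^{-1}\log n=o(\delta^{-1})$. So $\E b_i^2=O(\delta^{-2})=o(n\rho)$, which is \eqref{eq:b}. The bounds on $\partial_iy_j$ are unchanged, since $\partial_i$ affects only summands involving node $i$, and its action on $\psi$ and on $\int\psi h_u\ud\nu$ is bounded. Hence \eqref{eq:stein} and \eqref{eq:proj} hold, and $\rho\,\E\|\m\Pi y\|^2\to0$.

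The lower bounds thus hold with probability tending to one under the prior. The supremum of that probability over $\mathcal H_n$ is at least its prior average.\qed

\section{Proofs for edge weight representation}

\subsection{Proof of Lemma~\ref{lem:res}}

Differentiating $\phi(z)=\int\kappa_0(z,z')w(z')\ud F(z')$ gives $\cov_z(\psi_\ase,\ell)=\D\phi$. In the low rank case $\nabla_z\kappa_0(z,z')=\D\phi(z)^\top\Ipq\phi(z')$, so also $\cov_z(\psi_\wls,\ell)=\D\phi$. Thus $\psi_\eff$ is the projection of either function onto the span of the coordinates of $\ell$, and has the smaller covariance. Direct calculation gives $\cov_z(\psi_\ase,\psi_\wls)=\m\Sigma_\wls$, whence $\m\Sigma_\ase-\m\Sigma_\wls=\cov_z(\psi_\ase-\psi_\wls)\succeq0$.

The matrix $\m J-\m R_\ase$ is a Schur complement in the joint covariance of $(\psi_\ase,\ell)$, so it is positive semi-definite. If $\m K=\D\phi\,\m J^{-1/2}$ has full column rank, then $\m K^\top(\m K\m K^\top)^+\m K=\m I$, which says that $\m R_\eff=\m J$.\qed

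\subsection{Proof of Lemma~\ref{lem:gauss}}

By the previous proof, equality of the covariances forces
\[
\{f(x)-\kappa_0(z,z')\}\,\Ipq\m\Delta^{-1}z'=\m J(z)^{-1}\ell(x;z,z')
\]
for $\nu\otimes F$-almost every $(x,z')$. By continuity in $z$, one null set serves for all $z\in\Z^\circ$. Multiplying by $f-\kappa_0$ and integrating against $H(z,z')$ gives
\[
v(z,z')\,z'=\m\Delta\Ipq\m J(z)^{-1}\Ipq z',
\]
which extends to all $z'\in\Z^\circ$ by continuity. A matrix with an open set of eigenvectors is a multiple of the identity. So $v(z,z')$ does not depend on $z'$, and by symmetry it is a constant $v>0$. Substituting back, $\ell=\Ipq z'(f-\kappa_0)/v$. Integrating along a short segment from $z$ to $\tilde z$,
\[
h(x\mid\tilde z,z')=h(x\mid z,z')\exp\big[t\{f(x)-\kappa_0(z,z')\}-vt^2/2\big],\qquad t=(\tilde z-z)^\top\Ipq z'/v .
\]
Both densities integrate to one. For $z'\ne0$, the moment generating function of $f-\kappa_0$ under $H(z,z')$ is therefore $\exp(vt^2/2)$ near $t=0$, which identifies the Gaussian distribution.\qed

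\end{document}
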